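# Iterating Steinitz's Exchange Property: Eigenvalues, Periods, and Wielandt's Bound for Irreducible Bimatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Induction through a network turns one M-concave function into another. We ask what happens when the same transformation is repeated. The transformation is a max-plus matrix $K(x,y)$, indexed by finitely many integer vectors on an $n$-element set, which has the exchange property and preserves the component sum, or level. Its order is not bounded by any polynomial in $n$, yet its powers behave much like those of an $n\times n$ matrix. On each level that carries a cycle, the maximum cycle mean is given by the Newton polygon of the diagonal of $K$ and has an M-concave eigenfunction. The asymptotic period of the normalized powers on that level is the order of a permutation of $n$ elements. The main result concerns bimatroids. If a bimatroid $L$ on $n\ge2$ elements has a strongly connected digraph, then its powers $L^k$ are periodic from $k=(n-1)^2+1$ on. Thus Wielandt's sharp bound for Boolean matrices holds for sets of all sizes at once, with no assumption of representability. Without strong connectivity we obtain the bound $n((n-1)^2+1)$.

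Keywords: M-concave function, bimatroid, linking system, max-plus eigenvalue, Wielandt's bound.

AMS Classifications: 05B35, 90C27, 15A80.

## 1 Introduction

The long-run behavior of the powers of an $n\times n$ max-plus matrix is governed by three classical facts [2].

- The growth rate is the maximum cycle mean, which is an eigenvalue.
- The normalized powers are asymptotically periodic, and the period is the order of a permutation of $n$ elements.
- For a Boolean matrix the periodic regime begins no later than the power $(n-1)^2+1$. This sharp bound is due to Wielandt [15] for primitive matrices and to Schwarz [14] in general.

Discrete convex analysis supplies max-plus matrices of much larger order. Murota [11, §7] proved that an M-concave function on the entrances of a network induces an M-concave function on its exits. Up to sign, the transformation is

$$(T\omega)(y)=\max_x\,\{\omega(x)+K(x,y)\},\tag{1.1}$$

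where the kernel $K$ has the exchange property itself. If the entrances and the exits are two copies of one $n$-element set $V$, the transformation can be repeated. The matrix $K$ is indexed by integer vectors, and it splits into blocks according to the level $r=x(V)$. Even for 0-1 vectors a block can have order $\binom nr$. The classical facts then allow a transient of about $\binom nr^2$ steps, and a period as large as the order of a permutation of $\binom nr$ elements.

We show that the exchange property brings these quantities back to the scale of $V$. There are three questions.

- How fast do the iterates grow? On every level that carries a cycle, the maximum cycle mean equals the least concave majorant of $r\mapsto\max\{K(b,b)\mid b(V)=r\}$, and it has an M-concave eigenfunction (Theorem 3.1).
- What is their period? On such a level, the asymptotic period of the normalized powers divides the order of a permutation of $V$, however large the finite domain of $K$ may be (Theorem 4.2).
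- When does the periodic regime begin? We answer this for the bimatroids, or linking systems, of Kung [7] and Schrijver [13]. If $n\ge2$ and the digraph of linked singletons is strongly connected, Wielandt's bound $(n-1)^2+1$ holds unchanged (Theorems 5.1 and 5.2). For the other bimatroids we prove a cubic bound (Theorem 5.3).

The third answer is the main result. In the primitive case it says more. Two sets of equal size are linked by $L^k$, for any $k\ge(n-1)^2+1$, as soon as the first can start a long trajectory and the second can end one.

The closest earlier work is Murota's study [9] of the powers of a bimatroid, extended by Iwata [5] to matroid pencils. It introduces eigensets and shows how the rank of $L^k$ and its row and column matroids stabilize. Lemma 5.5 below comes from there. To our knowledge, it has not been asked when the relation $L^k$ itself becomes periodic. Refinements of Wielandt's bound, such as [6], are stated in terms of the order or the factor rank of the matrix, and here both can be exponential in $n$.

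The eigenvalue formula has precedents in two special cases. For networks, Orlin [12] reduced the optimal average cost with a fixed amount of flow in transit to a static problem. For tropical compound matrices, the upper bound in Theorem 3.1 is due to Akian, Gaubert and Marchesini [1, Theorem 11]. Our proof gives equality from the exchange property alone.

## 2 M-concave Kernels

### 2.1 Definitions

We use the notation of [11]: $\chi_u$ is a unit vector, $x(A)=\sum_{v\in A}x(v)$, and $\|x\|$ is the $\ell_1$-norm. The bracket $[\,\cdot\,]$ is $1$ or $0$ according as the enclosed statement is true or false.

A function $\omega:\mathbf Z^W\to\mathbf R\cup\{-\infty\}$ with finite nonempty effective domain $\operatorname{dom}\omega$ is *M-concave* if it satisfies

**(EXC)** Whenever $\xi,\eta\in\operatorname{dom}\omega$ and $\xi(u)>\eta(u)$, some $v$ with $\xi(v)<\eta(v)$ satisfies
$$\omega(\xi)+\omega(\eta)\le\omega(\xi-\chi_u+\chi_v)+\omega(\eta+\chi_u-\chi_v).$$

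A set is an *integral base set* if its indicator function, with values $0$ and $-\infty$, is M-concave. We need four results from [11].

**(M1)** Adding a linear function preserves M-concavity. The maximizers of an M-concave function form an integral base set. A point $\xi$ of the domain is a maximizer if and only if no $\xi+\chi_u-\chi_v$ has a larger value (Theorems 2.2 and 2.4, Lemma 4.3).

**(M2)** Two integral base sets $B_1,B_2$ with the same component sum meet if and only if $\max_{\xi\in B_1}\xi(S)\ge\min_{\xi\in B_2}\xi(S)$ for all $S\subseteq W$ (Edmonds' intersection theorem; Theorem 6.4 and Lemma 6.7). In particular, they meet if their convex hulls do.

**(M3)** If $\omega_1,\omega_2$ are M-concave and $\xi$ maximizes $\omega_1+\omega_2$ with a finite value, then $\xi$ maximizes both $\omega_1-\langle p,\cdot\rangle$ and $\omega_2+\langle p,\cdot\rangle$ for some $p\in\mathbf R^W$ (Theorem 6.6).

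**(M4)** Induction through a network preserves M-concavity, provided that a feasible flow exists (Theorem 7.2).

Let $|V|=n$. An *M-concave kernel* on $V$ is a function $K:\mathbf Z^V\times\mathbf Z^V\to\mathbf R\cup\{-\infty\}$ such that $(x,y)\mapsto K(x,-y)$ is M-concave on two disjoint copies of $V$, and $x(V)=y(V)$ on $\operatorname{dom}K$. Kernels are multiplied by

$$(KK')(x,z)=\max_y\{K(x,y)+K'(y,z)\},$$

and they act on functions by (1.1).

A *trajectory* of length $k$ is a sequence $x_0,\dots,x_k$ with all $(x_{t-1},x_t)\in\operatorname{dom}K$. Its *level* is the common value of $x_t(V)$. A *fixed point* is a vector $b$ with $(b,b)\in\operatorname{dom}K$. The weighted digraph $G_r$ has the pairs of level $r$ in $\operatorname{dom}K$ as arcs, and their ends as vertices.

A *linking relation* is a set $R$ of pairs whose indicator function is an M-concave kernel. Its power $R^k$ consists of the pairs joined by a trajectory of length $k$.

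### 2.2 Examples

**Example 2.1 (Network)** Take a network with finite integral capacities and linear arc weights, whose entrances and exits are copies of $V$. Let $K(x,y)$ be the maximum weight of an integral flow that enters as $x$ and leaves as $y$. If a feasible flow exists, $K$ is an M-concave kernel. The power $K^k$ describes $k$ copies of the network in series. □

**Example 2.2 (Bimatroid)** A *bimatroid* on $V$ is a linking relation $L$ of 0-1 vectors that contains $(0,0)$. We regard it as a family of pairs of subsets of $V$, called *linked pairs*. The nonsingular square submatrices of a matrix form a bimatroid. So do the pairs $(X,Y)$ such that $X$ can be matched onto $Y$ along arcs of a given digraph. General bimatroids need not be representable, since every matroid with a distinguished base gives one [7], [13]. Valuated bimatroids [10] are the M-concave kernels whose domain is a bimatroid. □

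### 2.3 Fundamental properties

**Lemma 2.1** *If $K,K'$ are M-concave kernels and $\omega$ is M-concave, then $KK'$ is an M-concave kernel and $T\omega$ is M-concave, unless they are identically $-\infty$.*

(Proof) The sum $K(x,y)+K'(y',z)$ is M-concave in $(x,-y,y',-z)$. Use these coordinates as the entrances of a network with zero weights and large capacities in both directions. Join the entrances carrying $-y(v)$ and $y'(v)$ to a common inner vertex, which forces $y=y'$. Give each remaining entrance its own exit. Now apply (M4), and note that reversing all signs preserves (EXC). The proof for $T\omega$ is the same. □

For a linking relation $R$ and $A,B\subseteq V$, put

$$f(A,B)=\max\{x(A)-y(B)\mid (x,y)\in R\}.$$

For bimatroids, the next lemma is a form of the rank formula for products [7], [13].

**Lemma 2.2** *Let $k\ge1$ and $x(V)=y(V)$. Then $(x,y)\in R^k$ if and only if all sequences $A_0,\dots,A_k$ of subsets of $V$ satisfy*

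$$x(A_0)-y(A_k)\le\sum_{t=1}^k f(A_{t-1},A_t).\tag{2.1}$$

(Proof) Necessity follows by summing along a trajectory.

For sufficiency, let $B_1$ be the direct sum of $k$ copies of $\{(x',-y')\mid(x',y')\in R\}$. Let $B_2$ consist of the vectors $(x,-z_1,z_1,\dots,-z_{k-1},z_{k-1},-y)$ in which the $z_t$ have integer components in $[-\Lambda,\Lambda]$. Both are integral base sets, and a common point is a trajectory from $x$ to $y$. For $S=(A_0,A_1',A_1,\dots,A_{k-1},A_k')$, the condition in (M2) reads

$$\sum_{t=1}^kf(A_{t-1},A'_t)\ \ge\ x(A_0)-y(A'_k)-\Lambda\sum_{t=1}^{k-1}|A_t\triangle A_t'|.$$

For large $\Lambda$ this is automatic unless the last sum vanishes, and then it is (2.1). □

A sequence violating (2.1) is called a *cut* of length $k$ for $(x,y)$. Its *steps* are the pairs $(A_{t-1},A_t)$. For a fixed point $b$ we define

$$g_b(A,B)=f(A,B)-b(A)+b(B),$$

which is a nonnegative integer.

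**Lemma 2.3** *For each fixed point $b$ there is a set of implications of the form "$u\in A_i\Rightarrow v\in A_{i'}$", with $i,i'\in\{0,1\}$, such that $g_b(A_0,A_1)=0$ if and only if all of them hold. For a bimatroid and $b=0$, they are "$u\in A_0\Rightarrow v\in A_1$" for the linked pairs $(\{u\},\{v\})$.*

(Proof) Regard $(A_0,A_1)$ as a subset $S$ of two copies of $V$. Then $g_b(A_0,A_1)=0$ says that $(b,-b)$ maximizes $\xi(S)$ over the base set of $R$. By (M1), this holds if and only if $\alpha\in S$ implies $\beta\in S$ whenever $(b,-b)+\chi_\alpha-\chi_\beta$ lies in that base set. □

## 3 Eigenvalues and Eigenfunctions

Let $K$ be an M-concave kernel. When $G_r$ has a cycle, let $\lambda(r)$ be the maximum mean weight of its cycles. When $K$ has fixed points, let $r^-$ and $r^+$ be their least and greatest levels. Let $\hat c$ be the least concave majorant on $[r^-,r^+]$ of

$$c(r)=\max\{K(b,b)\mid b(V)=r\}.$$

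The graph of $\hat c$ is the *Newton polygon* of $K$.

**Theorem 3.1 (Eigenvalue Theorem)** *If $K$ has no fixed point, no $G_r$ has a cycle. Otherwise $G_r$ has a cycle exactly for the integers $r\in[r^-,r^+]$. For each of them,*

$$\lambda(r)=\hat c(r),$$

*and some M-concave function $\omega$, with domain in level $r$, satisfies $T\omega=\omega+\lambda(r)$.*

(Proof) Choose an integer box $I\subseteq\mathbf Z^V$ whose interior contains all vectors occurring in $\operatorname{dom}K$. The set $\Delta=\{(x,-x)\mid x\in I\}$ is an integral base set. The average of the vectors $(x_{t-1},-x_t)$ along a closed trajectory lies in the convex hull of $\Delta$, and also in that of the base set of $K$. By (M2), a closed trajectory therefore forces a fixed point.

Assume that fixed points exist. For $\mu\in\mathbf R$, put $\gamma(\mu)=\max_b\{K(b,b)-\mu\, b(V)\}$. Apply (M3) to $K(x,-y)-\mu x(V)$ and the indicator function of $\Delta$. The optimal $b$ is interior to $I$, so the two halves of the multiplier coincide. We obtain $p\in\mathbf R^V$ with

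$$\tilde K(x,y):=K(x,y)+\langle p,x-y\rangle-\mu x(V)-\gamma(\mu)\le0\quad\text{for all }x,y.\tag{3.1}$$

Summing along a cycle of $G_r$ shows that its mean is at most $\gamma(\mu)+\mu r$. The infimum of this over $\mu$ is $\hat c(r)$ for $r\in[r^-,r^+]$, and $-\infty$ for other $r$.

Now let $r\in[r^-,r^+]$. Take for $\mu$ the slope of an edge of the Newton polygon above $r$, or any $\mu$ if $r^-=r^+$. Then $\gamma(\mu)+\mu r=\hat c(r)$. By (M1),

$$R=\{(x,y)\mid\tilde K(x,y)=0\}\tag{3.2}$$

is a linking relation. It has fixed points $b,b'$ with $b(V)\le r\le b'(V)$. By Lemma 2.1, each $R^k$ is a linking relation containing $(b,b)$ and $(b',b')$. We can pass from one of these pairs to the other by single exchanges, and each exchange changes the level by at most one. Hence $R^k$ contains a pair of level $r$ for every $k$. Since $R$ is finite, it has a closed trajectory of level $r$. Its mean weight is $\hat c(r)$.

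For the eigenfunction we use the usual monotone iteration. Let $\tilde T$ be the operator of $\tilde K$, and let $\omega_0$ be the indicator function of $\{x\in I\mid x(V)=r\}$. By (3.1), $\tilde T\omega_0\le\omega_0$. So the M-concave functions $\tilde T^k\omega_0$ decrease to a limit $\omega_\infty$, and $\tilde T\omega_\infty=\omega_\infty$. The limit vanishes on the closed trajectory just found. It satisfies (EXC), because for given $\xi,\eta,u$ one element $v$ works for infinitely many $k$. Take $\omega=\omega_\infty+\langle p,\cdot\rangle$. □

**Remark 3.1** One cannot replace $\hat c$ by $c$. A weighted cyclic permutation of $V$, acting on subsets, has fixed points only at the levels $0$ and $n$, but it has cycles at every level between them. □

## 4 Periodicity

We begin with the unweighted case.

**Theorem 4.1** *Let $R$ be a linking relation on $V$ with a fixed point. There is a permutation of $V$ whose order $\sigma$ satisfies $R^{k+\sigma}=R^k$ for all sufficiently large $k$.*

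(Proof) Choose a fixed point $b$, and call a step *free* if $g_b$ vanishes on it. For each implication in Lemma 2.3, draw an arc $(u,v)$ with *shift* $i'-i$. This gives a digraph $H$ on $V$. Its time expansion has an arc from $(u,t)$ to $(v,t+i'-i)$ for every $t\in\mathbf Z$. We identify a sequence $(P_t)_{t\in\mathbf Z}$ of subsets of $V$ with a set $P\subseteq V\times\mathbf Z$. All its steps are free if and only if $P$ is *closed*, meaning that no arc leaves $P$.

Call a strong component of $H$ *graded* if all its closed walks have total shift $0$. For each other component, take the greatest common divisor $d$ of the shifts of its closed walks. Some simple cycle of that component has nonzero shift, so $d$ is at most the size of the component. The least common multiple $\sigma$ of these numbers is therefore the order of a permutation of $V$.

Claim: Let $P$ be closed and periodic in $t$, with period $q$. For every large multiple $a$ of $q$, there is a sequence of $2a+\sigma$ free steps from $P_0$ to $P_0$.

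(Proof of Claim) Put $P'_t=P_{t-\sigma}$. A closed walk through $v$ with shift $s$ gives $[v\in P_t]\le[v\in P_{t+s}]$ for all $t$. By periodicity, equality holds. Hence $P$ and $P'$ agree at every vertex outside the graded components.

Let $Q$ be the smallest closed set containing $P\cap P'$, $P\cap\{t\le0\}$ and $P'\cap\{t\ge0\}$. A path that starts in $P$ and ends outside $P'$ stays in $P\setminus P'$. Its projection to $H$ uses only graded components, so its total shift has absolute value at most $n$. Consequently $Q_t=P'_t$ for $t>n$. In the same way, $Q_t=P_t$ for $t<-n$. The sequence $Q_{-a},\dots,Q_{a+\sigma}$ proves the claim.

Since $R$ is finite, its powers have some eventual period $\nu$. Suppose that $k$ is large and $(x,y)\in R^{k+\sigma}\setminus R^k$. A cut of length $k$ for $(x,y)$ satisfies

$$\sum_t g_b(A_{t-1},A_t)<(x-b)(A_0)-(y-b)(A_k)\le\|x-b\|+\|y-b\|.$$

The right-hand side is bounded independently of $k$. So the cut contains $2^n$ consecutive free steps, and some set occurs twice in this stretch. Repeating the part between the two occurrences gives a closed periodic $P$ such that $P_0$ occurs in the cut.

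Insert the sequence of the claim at $P_0$, with $a$ divisible by $\nu$. This gives a cut of length $k+\sigma+2a$ for $(x,y)$, which contradicts $R^{k+\sigma+2a}=R^{k+\sigma}$. Thus $R^{k+\sigma}\subseteq R^k$ for all large $k$. Iterating, we get $R^k=R^{k+\nu\sigma}\subseteq R^{k+\sigma}\subseteq R^k$. □

**Theorem 4.2 (Periodicity Theorem)** *Let $K$ be an M-concave kernel on $V$ such that $G_r$ has a cycle. There is a permutation of $V$ whose order $\sigma$ has the following properties, for all $x,y$ of level $r$.*

(1) *Along each residue class of $k$ modulo $\sigma$, the sequence $K^k(x,y)-k\lambda(r)$ is eventually constant or tends to $-\infty$.*

(2) *If $G_r$ is strongly connected, then $K^{k+\sigma}(x,y)=K^k(x,y)+\sigma\lambda(r)$ for all large $k$.*

(Proof) Take $\tilde K$ and $R$ from (3.1) and (3.2), and take $\sigma$ from Theorem 4.1. On level $r$ we have $\tilde K^k(x,y)=K^k(x,y)-k\lambda(r)+\langle p,x-y\rangle$.

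Fix $C>0$. A trajectory of $\tilde K$-weight at least $-C$ has a bounded number of steps outside $R$. If it is long, it contains a long stretch in $R$. By Theorem 4.1 that stretch can be lengthened or shortened by $\sigma$ without changing its ends. Hence

$$\max(\tilde K^{k+\sigma}(x,y),-C)=\max(\tilde K^{k}(x,y),-C)$$

for large $k$, which proves (1).

If $G_r$ is strongly connected, the max-plus cyclicity theorem [2] says that $\tilde K^k$ is eventually periodic on level $r$, with some period. It then takes only finitely many values, and (2) follows from (1). □

Permutations of $V$ acting on subsets show that every order of a permutation occurs as a period.

## 5 Powers of a Bimatroid

### 5.1 Theorems

Throughout this section, $L$ is a bimatroid on $V$ and $n\ge2$. Its *digraph* $D$ has an arc $(u,v)$ whenever $(\{u\},\{v\})\in L$. We call $L$ *irreducible* if $D$ is strongly connected. The digraph $D$ is *primitive* if it is strongly connected and its cycle lengths have greatest common divisor $1$. Following [9], a set $E$ with $(E,E)\in L$ is an *eigenset*. Let $m$ be the maximum size of an eigenset.

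**Theorem 5.1 (Wielandt's Bound for Bimatroids)** *Let $D$ be primitive and let $k\ge(n-1)^2+1$. Then $(X,Y)\in L^k$ if and only if $|X|=|Y|$, some trajectory of length $n-m$ starts at $X$, and some trajectory of length $n-m$ ends at $Y$. In particular, if $(V,V)\in L$, then $L^k$ links every two sets of equal size.*

**Theorem 5.2** *If $L$ is irreducible and $d$ is the greatest common divisor of the cycle lengths of $D$, then $L^{k+d}=L^k$ for all $k\ge(n-1)^2+1$.*

**Theorem 5.3** *Let $L$ be arbitrary, and let $\sigma$ be the eventual period of the Boolean powers of $D$. Then $L^{k+\sigma}=L^k$ for all $k\ge n((n-1)^2+1)$.*

The bound in Theorems 5.1 and 5.2 is best possible for every $n$. It is attained by the matching bimatroid of Wielandt's digraph, an $n$-cycle with one extra arc that closes an $(n-1)$-cycle. Indeed, on singletons $L^k$ is the $k$th Boolean power of $D$.

**Corollary 5.4** *Let $k\ge(n-1)^2+1$.*

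(1) *Suppose that a primitive digraph on $n$ vertices is covered by vertex-disjoint cycles. Then any two $r$-sets of vertices are joined by $r$ walks of length exactly $k$, no two of which occupy the same vertex at the same time.*

(2) *Let $F$ be a nonsingular $n\times n$ matrix over an infinite field, with a primitive pattern of nonzero entries. Then for suitable diagonal matrices $Z_i$, every minor of $FZ_1FZ_2\cdots Z_{k-1}F$ is nonzero.*

(Proof) Apply Theorem 5.1 to the bimatroids of Example 2.2. In (2), the Cauchy–Binet formula expands each minor as a polynomial in the diagonal entries, with a distinct monomial for each trajectory. None of these finitely many polynomials is zero. □

### 5.2 Entering a maximum eigenset

Let $N(A)$ be the set of heads of the arcs of $D$ whose tails lie in $A$. By Lemma 2.3,

$$f(A,B)=0\iff N(A)\subseteq B.\tag{5.1}$$

We use the following standard properties of bimatroids [13]. They apply also to every $L^k$ and to the transpose of $L$.

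**(L1)** If $(X,Y)\in L$, every subset of $X$ is linked to a subset of $Y$. Every subset of $Y$ is linked from a subset of $X$.

**(L2)** If $(X_1,Y_1),(X_2,Y_2)\in L$, then some $(X,Y)\in L$ satisfies $X_1\subseteq X\subseteq X_1\cup X_2$ and $Y_2\subseteq Y\subseteq Y_1\cup Y_2$.

**(L3)** If $(X,Y)\in L$, then $D$ contains a perfect matching from $X$ to $Y$. If $D$ contains exactly one such matching, then $(X,Y)\in L$.

They imply a further property.

**(L4)** Let $N(A)\subseteq B$ and $(X_1,Y_1),(X_2,Y_2)\in L$. If $X_1\subseteq A$, $Y_1\subseteq B$ and $X_2\cap A=Y_2\cap B=\emptyset$, then $(X_1\cup X_2,Y_1\cup Y_2)\in L$.

To see this, take $(X,Y)$ from (L2). By (5.1), $|Y\cap B|\ge|X\cap A|=|Y_1|$. So $Y=Y_1\cup Y_2$, and then $X=X_1\cup X_2$.

Fix an eigenset $E$ of size $m$, and put $j=n-m$.

**Lemma 5.5 ([9])** *Every pair in $L^j$ has size at most $m$.*

(Proof) Let $\rho_k$ be the largest size of a pair in $L^k$, so that $\rho_0=n$. By Theorem 3.1, $\rho_k=m$ for large $k$. Let $\mathcal I_k$ be the family of sets that start a trajectory of length $k$. Then $\mathcal I_{k+1}\subseteq\mathcal I_k$, and $\mathcal I_{k+1}$ consists of the sets linked to a member of $\mathcal I_k$.

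Suppose that $\rho_{k+1}=\rho_k$. Take a trajectory of length $k+1$ and size $\rho_k$, and let $Y_2$ be its set at time $k$. By (L2) for $L^k$ and the maximality of $|Y_2|$, every $X\in\mathcal I_k$ lies in a set that $L^k$ links to $Y_2$. By (L1), $X\in\mathcal I_{k+1}$. The families are therefore constant from $k$ on. So $\rho_k$ decreases strictly until it reaches $m$. □

**Lemma 5.6** *Let $(P_t)_{t\in\mathbf Z}$ be a periodic sequence with $N(P_t)\subseteq P_{t+1}$. Suppose that $(X,Y)\in L^j$ and $Y\cap P_j=\emptyset$. Then for every $s\ge j$, the relation $L^s$ links $X$ to a subset of $E\setminus P_s$.*

(Proof) By (5.1), $|X_t\cap P_t|$ is nondecreasing along any trajectory. In particular, $X\cap P_0=\emptyset$. For the constant trajectory $E$ this number is also periodic, hence constant. It follows from (L1) that $(E\cap P_t)_t$ and $(E\setminus P_t)_t$ are trajectories.

Apply (L2) in $L^j$ to $(X,Y)$ and $(E\setminus P_0,E\setminus P_j)$. We get $(X',Y')\in L^j$ with

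$$X\subseteq X'\subseteq V\setminus P_0,\qquad E\setminus P_j\subseteq Y'\subseteq V\setminus P_j.$$

By (L4), adding $(E\cap P_0,E\cap P_j)$ to this pair gives a pair of $L^j$. Lemma 5.5 then forces $Y'=E\setminus P_j$. Continue along $(E\setminus P_t)_t$ and apply (L1). □

### 5.3 Tight steps

In this subsection and the next, $D$ is primitive. Then $m\ge1$ by Theorem 3.1. By (L3) there is a permutation $\pi$ of $E$ such that every $(e,\pi e)$ is an arc of $D$.

We measure each step against both eigensets $\emptyset$ and $E$, by the weight

$$w(A,B)=g_\emptyset(A,B)+g_E(A,B)=2f(A,B)-|A\cap E|+|B\cap E|.$$

A step is *tight* if its weight is $0$. This means that $N(A)\subseteq B$ and $|A\cap E|=|B\cap E|$. In that case $B\cap E=\pi(A\cap E)$.

We shall show that the relevant cuts have small total weight and no long run of tight steps. The tool for the runs is a one-sided version of the theorem of Fine and Wilf [4], of the kind studied in [8].

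**Lemma 5.7** *Let $\varphi,\psi:\mathbf Z\to\mathbf R$ have periods $p,q$. Suppose that $\varphi(t)\le\psi(t)$ for $p+q-1$ consecutive values of $t$, or for $p$ consecutive values if $p=q$. Then the mean of $\varphi$ is at most that of $\psi$, with equality only if $\varphi=\psi$.*

(Proof) The case $p=q$ is clear. In general, let the interval begin at $0$. The sum $\sum_{i=0}^{p-1}\sum_{l=0}^{q-1}(\psi-\varphi)(i+l)$ is $pq$ times the difference of the means. It is nonnegative. If it vanishes, then $\varphi=\psi$ on the interval, and hence everywhere by [4]. □

**Lemma 5.8** *Suppose that all steps of $A_0,\dots,A_s$ are tight and $\emptyset\ne A_0\cap E\ne E$. Then $s\le n-1$. If $\pi$ has more than one cycle, then $s\le n-2$.*

(Proof) We first remove the cycles of $D$ that avoid $E$. Let $(u,v)$ be an arc with $u,v\notin E$. Apply (EXC) to the linked pairs $(\{u\},\{v\})$ and $(E,E)$, at the first copy of $u$. One of the following holds.

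(a) $(E+u,E+v)\in L$.

(b) For some $e\in E$, $(e,v)$ is an arc of $D$ and $(E-e+u,E)\in L$.

The pairs $(X,Y)$ disjoint from $E$ with $(E\cup X,E\cup Y)\in L$ form a bimatroid on $V\setminus E$. By the maximality of $E$, it has no nonempty eigenset. By Theorem 3.1 its digraph is acyclic. So the arcs of type (a) contain no cycle.

In case (b), a tight step $(A,B)$ satisfies

$$|(E-e+u)\cap A|-|E\cap B|\le f(A,B)=0,$$

and therefore $[u\in A]\le[e\in A]$.

Form a digraph $\Gamma$ from $D$ as follows. Every arc outside $E$ that is not of type (a) is replaced by a corresponding arc $(u,e)$ from (b), with *delay* $0$. All other arcs are kept, with delay $1$. Then $\Gamma-E$ is acyclic. A replaced arc $(u,v)$ is simulated by the path $u,e,v$ of total delay $1$. Hence $\Gamma$ is strongly connected, and a closed walk of $D$ of length $a$ gives a closed walk of $\Gamma$ of delay $a$ with the same initial vertex. Each arc $(u,v)$ of $\Gamma$, with delay $\delta$, satisfies

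$$[u\in A_t]\le[v\in A_{t+\delta}]\qquad(0\le t\le s-1).\tag{5.2}$$

For $e\in E$ and $t\in\mathbf Z$, put $\varphi_e(t)=[\pi^{-t}e\in A_0]$. This function has as a period the length $\ell_e$ of the $\pi$-cycle through $e$. It equals $[e\in A_t]$ for $0\le t\le s$.

An *ear* is a walk of $\Gamma$ with at least one arc, whose ends $e,e'$ lie in $E$ and whose inner vertices do not. Since $\Gamma-E$ is acyclic, an ear has at most $j$ inner vertices. If its total delay is $\delta$, then (5.2) gives

$$\varphi_e(t)\le\varphi_{e'}(t+\delta)\qquad(0\le t\le s-j-1).\tag{5.3}$$

Suppose that the lemma fails. Then (5.3) holds for at least $m$ consecutive values of $t$, or for at least $m-1$ values when $\pi$ has several cycles. If $e,e'$ lie on different cycles, this number is at least $\ell_e+\ell_{e'}-1$. If they lie on the same cycle, it is at least $\ell_e$. So Lemma 5.7 applies to every ear, and the mean of $\varphi_e$ is at most that of $\varphi_{e'}$.

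By strong connectivity all these means are equal. Lemma 5.7 now turns each inequality (5.3) into an identity on all of $\mathbf Z$. Decomposing closed walks into ears, we see that the length of every closed walk of $D$ through $e$ is a period of $\varphi_e$. As $D$ is primitive, $\varphi_e$ is constant. The constants agree for all $e$, so $A_0\cap E$ is $\emptyset$ or $E$. This is a contradiction. □

### 5.4 Proof of Theorem 5.1

**Lemma 5.9** *Let $X,Y\subseteq E$ with $|X|=|Y|$. Then $(X,Y)\in L^h$ for all $h\ge(m-1)n$. If $m=n$, this holds for all $h\ge(n-1)^2+1$.*

(Proof) Put $r=|X|$. If $r$ is $0$ or $m$, then $X=Y$ is an eigenset. Otherwise $m\ge2$, and we must bound the length $h$ of a cut $A_0,\dots,A_h$ for $(X,Y)$. Write $a_t=|A_t\cap E|$. By integrality,

$$\sum_t f(A_{t-1},A_t)\le|X\cap A_0|-|Y\cap A_h|-1.\tag{5.4}$$

Recall that $f\ge0$ and $f(A_{t-1},A_t)\ge a_{t-1}-a_t$. If some $a_t=0$, the left-hand side of (5.4) is at least $a_0\ge|X\cap A_0|$. If some $a_t=m$, it is at least $m-a_h\ge r-|Y\cap A_h|$. Both contradict (5.4). Hence $0<a_t<m$ for all $t$. Moreover,

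$$\sum_t w(A_{t-1},A_t)\le(2|X\cap A_0|-a_0)+(a_h-2|Y\cap A_h|)-2\le r+(m-r)-2=m-2.\tag{5.5}$$

So at most $m-2$ steps are not tight, and they divide the cut into at most $m-1$ runs of tight steps. By Lemma 5.8,

$$h\le(m-1)(n-1)+m-2<(m-1)n.$$

If $m=n$ and $\pi$ has several cycles, the same count gives $h\le(n-1)(n-2)+n-2<(n-1)^2$.

It remains to treat the case where $m=n$ and $\pi$ is an $n$-cycle. Here tight runs of length $n-1$ do occur, and we must compare consecutive runs.

Identify $V$ with $\mathbf Z/n\mathbf Z$ so that $\pi v=v+1$. Call an arc $(u,v)$ of $D$ a *chord* if $v\neq u+1$. Say that $S\subseteq V$ is *blocked at time $t$* if $N(S+t)\not\subseteq S+t+1$, where $S+t$ denotes the translate. This depends only on $t$ modulo $n$. By Lemma 5.8, every nonempty proper subset is blocked at some time.

Put $S_t=A_t-t$, and let $\theta_t$ be the first time $\ge t$ at which $S_t$ is blocked. Then $t\le\theta_t\le t+n-1$. Hence $\theta_{t+1}\le\theta_t+n$. If the step from $t$ to $t+1$ is tight, then $S_{t+1}=S_t$ is not blocked at $t$, so $\theta_{t+1}=\theta_t$.

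Claim: If $\theta_{t+1}=\theta_t+n$, then $w(A_t,A_{t+1})\ge2$.

(Proof of Claim) The hypothesis forces $\theta_t=t$ and $\theta_{t+1}=t+n$. Thus $S_t$ is blocked at time $t$, and $S_{t+1}$ is blocked only at times congruent to $t$. Write $A=A_t$, $B=A_{t+1}$, and let $C=B-1$ be the translate of $B$.

For a chord $(u,v)$, put $\delta=v-u-1\ne0$ and

$$C_\delta=\{c\in C\mid c+\delta\notin C\}.$$

The chord blocks $S_{t+1}$ at time $t+i$ exactly when $u-i\in C_\delta$. So $C_\delta\subseteq\{u\}$ for every chord, with equality for at least one chord. A translation that preserves $C$ also preserves this singleton. Hence no nonzero translation preserves $C$, and so $C_\delta\neq\emptyset$ for every chord. We conclude that

$$u\in C\ \text{ and }\ v\notin B\qquad\text{for every chord }(u,v).\tag{5.6}$$

Since $S_t$ is blocked at time $t$, some chord $(u,v)$ has $u\in A$ and $v-1\notin A$. By (5.6), $v\notin B$, so $g_\emptyset(A,B)\ge1$.

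Consider the perfect matchings of $D$ from $V\setminus\{v-1\}$ to $V\setminus\{u+1\}$. By (5.6), a tail outside $C$ and a head in $B$ can be matched only along $\pi$. These forced arcs cover everything except the tail $u$ and the head $v$, which the chord joins. The matching thus exists and is unique, and the two sets are linked by (L3). Since $v-1\notin A$ and $u+1\in B$, this pair gives $f(A,B)\ge|A|-|B|+1$. Hence $g_E(A,B)\ge1$, and the claim follows.

Since $n\le2(n-1)$, every step satisfies $\theta_{t+1}-\theta_t\le(n-1)\,w(A_t,A_{t+1})$. By (5.5),

$$h\le\theta_h\le(n-1)+(n-1)(n-2)=(n-1)^2.\qquad\square$$

We can now prove Theorem 5.1. The conditions are necessary because $k\ge j$. Conversely, assume that they hold. Apply Lemma 5.6 with $P_t=\emptyset$, both to $L$ and to its transpose. We obtain $X',Y'\subseteq E$ with $(X,X')\in L^j$ and $(Y',Y)\in L^j$. It suffices to show that $(X',Y')\in L^{k-2j}$.

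If $m=n$, this is Lemma 5.9. If $m\le n-1$, it follows from the same lemma, because

$$(m-1)n+2j=m(n-2)+n\le(n-1)^2+1.\qquad\square$$

### 5.5 Proofs of Theorems 5.2 and 5.3

(Proof of Theorem 5.2) The case $d=1$ is contained in Theorem 5.1, so let $d\ge2$. We follow the usual reduction for imprimitive matrices [3]. Let $V_0,\dots,V_{d-1}$ be the cyclic classes of $D$, with indices modulo $d$, and let $V_0$ have the least size $n_0$. By (L1), (L3) and (L4), a pair $(X,Y)$ lies in $L^k$ if and only if all the pairs $(X\cap V_i,Y\cap V_{i+k})$ do.

The restriction $L_0$ of $L^d$ to $V_0$ is a bimatroid with a primitive digraph. So $L_0^{q+1}=L_0^q$ for $q\ge q_0$, where $q_0=(n_0-1)^2+1$ if $n_0\ge2$, and $q_0=0$ if $n_0=1$. A trajectory that starts inside $V_i$ is inside $V_0$ after at most $d-1$ steps. If $k\ge dq_0+d-1$, it therefore contains a trajectory of $L_0$ of length $q_0$. Hence $L^{k+d}=L^k$ for such $k$.

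If $n_0=1$, this threshold is at most $n-1$. Otherwise it is $d(n_0-1)^2+2d-1\le(dn_0-1)^2\le(n-1)^2$. □

(Proof of Theorem 5.3) Put $\tau=(n-1)^2+1$. Schwarz's theorem [14] says that $N^{t+\sigma}=N^t$ for $t\ge\tau$. Let $k\ge n\tau$ and $|X|=|Y|$.

A cut of length $k$ for $(X,Y)$ has at most $n-1$ steps with $f>0$. It therefore has a run of $l\ge\tau$ steps with $f=0$, say from $A$ to $A'$. For any $i\ge0$ we have $N^{l+i\sigma}(A)=N^l(A)\subseteq A'$. We may replace the run by

$$A,\ N(A),\ \dots,\ N^{l+i\sigma-1}(A),\ A',\tag{5.7}$$

and obtain a cut of length $k+i\sigma$. This proves $L^{k+\sigma}\subseteq L^k$.

For the reverse inclusion, let $X=X_0,\dots,X_k=Y$ be a trajectory, and suppose that $(X,Y)\notin L^{k+\sigma}$. Lengthen a cut by (5.7), with $i$ large. We obtain a cut $A_0,\dots,A_{k'}$ with $k'\equiv k\pmod\sigma$. We also obtain a $\sigma$-periodic sequence with $P_{t+1}=N(P_t)$, and a time $s\in[j,k'-j]$ with $A_s=P_s$. Let $c_1$ and $c_2$ be the sums of $f$ over the steps before and after time $s$.

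By (L1), $L^j$ links some $X^\circ\subseteq X$ to $X_j\setminus P_j$. By Lemma 5.6, $L^s$ links $X^\circ$ to a set disjoint from $A_s$. Inequality (2.1) gives $|X^\circ\cap A_0|\le c_1$, and thus

$$|X\cap A_0|\le c_1+|X_j\cap P_j|.$$

Apply the same argument to the transpose of $L$, with time reversed and each $P_t$ complemented. It shows that $L^{k'-s}$ links a subset of $A_s$, of size $|X_{k-j}\cap P_{k-j}|$, to a subset of $Y$. Hence

$$|X_{k-j}\cap P_{k-j}|\le c_2+|Y\cap A_{k'}|.$$

Finally $j\le k-j$, so $|X_j\cap P_j|\le|X_{k-j}\cap P_{k-j}|$. The three inequalities give $|X\cap A_0|-|Y\cap A_{k'}|\le c_1+c_2$. This contradicts the definition of a cut. □

## 6 Conclusion

Two questions remain open. First, we do not know whether the bound $(n-1)^2+1$ holds for reducible bimatroids, as it does for reducible Boolean matrices. The obstacle is Lemma 5.8. If an arc leads from a cycle of length $p$ to a cycle of coprime length $q$ and there is no way back, a tight run can last about $pq$ steps. Second, Theorem 4.2 bounds the period of a weighted kernel but not its transient. A bound on that transient must depend on the weights, as it does already for max-plus matrices.

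## References

[1] M. Akian, S. Gaubert and A. Marchesini, Tropical bounds for eigenvalues of matrices, *Linear Algebra and its Applications* **446** (2014), 281–303.

[2] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, "Synchronization and Linearity," Wiley, Chichester, 1992.

[3] R. A. Brualdi and H. J. Ryser, "Combinatorial Matrix Theory," Cambridge University Press, Cambridge, 1991.

[4] N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, *Proceedings of the American Mathematical Society* **16** (1965), 109–114.

[5] S. Iwata, Linking systems and matroid pencils, Report METR 2006-61, University of Tokyo, 2006.

[6] A. Kennedy-Cochran-Patrick, G. Merlet, T. Nowak and S. Sergeev, New bounds on the periodicity transient of the powers of a tropical matrix: using cyclicity and factor rank, arXiv:2005.05390, 2020.

[7] J. P. S. Kung, Bimatroids and invariants, *Advances in Mathematics* **30** (1978), 238–249.

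[8] F. Mignosi, J. Shallit and M.-w. Wang, Variations on a theorem of Fine & Wilf, in "Mathematical Foundations of Computer Science 2001," Lecture Notes in Computer Science 2136, Springer-Verlag, pp. 512–523, 2001.

[9] K. Murota, Eigensets and power products of a bimatroid, *Advances in Mathematics* **80** (1990), 78–91.

[10] K. Murota, Finding optimal minors of valuated bimatroids, *Applied Mathematics Letters* **8** (1995), 37–42.

[11] K. Murota, Convexity and Steinitz's exchange property, *Advances in Mathematics* **124** (1996), 272–311.

[12] J. B. Orlin, Minimum convex cost dynamic network flows, *Mathematics of Operations Research* **9** (1984), 190–207.

[13] A. Schrijver, Matroids and linking systems, *Journal of Combinatorial Theory, Series B* **26** (1979), 349–369.

[14] Š. Schwarz, On a sharp estimation in the theory of binary relations on a finite set, *Czechoslovak Mathematical Journal* **20** (1970), 703–714.

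[15] H. Wielandt, Unzerlegbare, nicht negative Matrizen, *Mathematische Zeitschrift* **52** (1950), 642–648.
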